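\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Gibbs property among smooth stationary max-stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a stationary max-stable random field on $\ZZ^d$ whose finite-dimensional distribution functions have continuous mixed partial derivatives and positive densities. We prove that $X$ is quasilocal, that is, almost Markov uniformly in the conditioning values, only if its components are independent. Hence no dependent field of this kind is a Gibbs field for an interaction whose long-range part is uniformly summable. For a class of finitely dependent planar fields, which contains logistic models arbitrarily close to independence, locality fails even at constant configurations, through a phase transition. Remote observations are negligible at low levels, whereas at high levels the boundary of an arbitrarily large observation window changes the prediction at its centre.
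\end{abstract}

\section{Introduction}\label{sec:intro}

In a Markov random field, the conditional law of finitely many components given all the others is determined by a bounded neighbourhood. The classical relaxation of this property asks only that a large neighbourhood determine it up to a small error. Let $X=(X_i)_{i\in\ZZ^d}$ be a random field, and write $X_A=(X_i)_{i\in A}$ and $\Delta_n=\{-n,\dots,n\}^d$. For a finite set $A\subset\ZZ^d$ and a bounded measurable function $f$ of finitely many coordinates, put
\begin{align}\label{eq:eps}
\varepsilon_n(A,f)=\big\|\,\EE(f(X)\mid X_{A^c})-\EE(f(X)\mid X_{\Delta_n\setminus A})\,\big\|_{L^\infty}.
\end{align}
We call $X$ \emph{quasilocal}, or \emph{almost Markov}, if $\varepsilon_n(A,f)\to0$ for all such $A$ and $f$. This holds whenever the law of $X$ admits a quasilocal specification in the sense of \citet[Chapter~2]{geo11}. Together with a non-nullness condition, quasilocality is the property that characterizes \emph{Gibbs measures} \citep{sul73,koz74,efs93}.

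Spatial extremes are commonly described by \emph{max-stable} fields, the limits of normalized pointwise maxima of i.i.d.\ fields. Such a field is \emph{simple} if $\PP(X_i\le x)=e^{-1/x}$ for $x>0$. By \citet{deh84}, it can then be realized as the pointwise maximum of a Poisson process on $[0,\infty)^{\ZZ^d}\setminus\{0\}$, whose intensity $\Lambda$ is homogeneous of order $-1$. We refer to the points $y$ of this process as \emph{storms} and to $\supp y=\{i:y_i>0\}$ as their supports. For finite $C\subset\ZZ^d$,
\begin{align*}
\PP(X_C\le x)=\exp(-V^C(x)),\qquad V^C(x)=\Lambda(y_C\not\le x),\qquad x\in(0,\infty)^C.
\end{align*}
We say that $X$ is \emph{smooth} if, for every finite $C$, the mixed derivatives $V^C_B=\partial^{|B|}V^C/\partial x_B$, $B\subset C$, exist and are continuous, and the density of $X_C$ is positive.

This is the setting of \citet{ps16}. They showed that two subvectors of a max-stable vector with a positive continuous density are independent as soon as they are conditionally independent given the remaining components. Sparse models for extremes have since followed three routes. One can give up densities \citep{gk18}. One can impose conditional independence on $\Lambda$ instead of $X$ \citep{eh20,eis22}. Or one can keep the smooth max-stable model and treat it as approximately Markov, as the Vecchia likelihood of \citet{hsz22} does. The last route raises the question whether the obstruction concerns only exact conditional independence. Can a smooth max-stable field at least be almost Markov, with an interaction that decays instead of vanishing?

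\begin{example}\label{ex:gauss}
Gaussian Markov fields of any order are quasilocal. So is every Gibbs field whose interaction is the sum of a finite-range part and a uniformly summable part of infinite range.
\end{example}

\begin{example}\label{ex:ar}
Let $F_i$, $i\in\ZZ$, be independent standard Fr\'echet variables and $0<a<1$. The stationary solution of $X_i=\max(aX_{i-1},(1-a)F_i)$ is max-stable and Markov, hence quasilocal, but it has no density. By \citet{de14}, every stationary simple max-stable Markov chain is of this form up to time reversal, apart from the independent and the constant chain.
\end{example}

For smooth stationary fields the answer is negative in every dimension. This is our main result.

\begin{theorem}\label{thm:main}
A smooth stationary simple max-stable random field on $\ZZ^d$, $d\ge1$, is quasilocal if and only if its components are independent.
\end{theorem}

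\begin{corollary}\label{cor:gibbs}
Let $X$ be a smooth stationary simple max-stable field. Suppose that, for every finite $A$, the conditional law of $X_A$ given $X_{A^c}$ has a Lebesgue density proportional to $\exp(-\sum_{S\cap A\ne\emptyset}U_S(x_S))$, where $S$ runs through the finite subsets of $\ZZ^d$ and
\begin{align*}
\lim_{n\to\infty}\sum_{S\ni i,\ S\not\subset\Delta_n}\sup|U_S|=0\qquad\text{for every }i.
\end{align*}
Then the components of $X$ are independent.
\end{corollary}

We add some comments before stating the remaining results.

(a) Smoothness cannot be dropped, by Example~\ref{ex:ar}. Neither can stationarity, since a field made of independent finite blocks is Markov. The Fr\'echet margins are only a normalization, because quasilocality is preserved by increasing marginal transformations.

(b) \citet{ps16} compare an exponential with a polynomial in an exact identity. Their theorem therefore gives no information on approximate conditional independence, and none on pairs of sites that are independent anyway. Our proof has three cases. If all storms have infinite support, their comparison can be replaced by a rank bound, which tolerates errors. In this case $\varepsilon_n(\{0\},f)\to1$ for some indicator function $f$. If finite storms occur and dependence has unbounded range, locality contradicts the homogeneity of $\Lambda$. If the range is bounded, the least number of storms per site that explains a suitable configuration lies strictly between $0$ and $1$, whereas locality would make it an integer. This last argument is in the spirit of the fractional filling obstruction that goes back to \citet{lsm61}.

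(c) Theorem~\ref{thm:main} is a worst-case statement. It does not exclude Markov approximations that are accurate on average, and its proof uses very large and very small conditioning values. Unbounded values also destroy the quasilocality of non-Markov Gaussian fields. For a Gaussian field with a summable precision matrix, however, remote values are harmless as long as they stay bounded. The next theorem shows that max-stable fields can lose locality at constant configurations.

\medskip
From now on, conditional laws given finitely many components are taken in the continuous version \eqref{eq:cond} below. We say that $X$ \emph{screens at} $x\in(0,\infty)^{\ZZ^d}$ if, for every finite $A$,
\begin{align}\label{eq:screen}
\sup\big|\PP(X_A\le z\mid X_{D'\setminus A}=x')-\PP(X_A\le z\mid X_{D''\setminus A}=x'')\big|\longrightarrow0
\end{align}
as $n\to\infty$. The supremum extends over all $z$, all finite windows $D',D''\supset\Delta_n$, and all $x',x''$ that agree with $x$ on $\Delta_n\setminus A$.

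Let $d=2$ and $T=\{(0,0),(1,0),(0,1)\}$, and call the translates of $T$ \emph{tiles}. For $k\in\{0,1,2\}$, the family $\T_k=\{l+T:l_1-l_2\equiv k\bmod 3\}$ tiles $\ZZ^2$. Let $D_k(n)$ be the union of the tiles of $\T_k$ that meet $\Delta_n$. Since $\Delta_n\subset D_k(n)\subset\Delta_{n+1}$, these windows differ only in their outermost layer.

\begin{theorem}\label{thm:transition}
Let $X$ be a smooth stationary simple max-stable field on $\ZZ^2$. Assume that every storm is supported in a tile and that $V^T_T(1,1,1)\ne0$. Then there are positive constants $c,K,u_0$ such that, for all $u\ge u_0$ and all $n\ge1$,
\begin{align*}
\PP\big(X_T\in[u,2u]^T\ \big|\ X_i=u,\ i\in D_0(n)\setminus T\big)&\le K/u,\\
\PP\big(X_T\in[u,2u]^T\ \big|\ X_i=u,\ i\in D_1(n)\setminus T\big)&\ge c.
\end{align*}
In particular, $X$ does not screen at any sufficiently high constant configuration.
\end{theorem}

The high level, the second dimension and the third site of $T$ are all needed. Distances in $\ZZ^d$ refer to the maximum norm. We say that $X$ is \emph{finitely dependent}, with range $L$, if $X_i$ and $X_j$ are independent whenever $|i-j|>L$.

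\begin{theorem}\label{thm:screen}
Let $X$ be a smooth, stationary and finitely dependent simple max-stable field on $\ZZ^d$, and let $x$ be bounded away from $0$ and $\infty$. Then $X$ screens at $x$, with an exponential rate in \eqref{eq:screen}, in each of the following cases:
\begin{enumerate}[(i)]
\item $x$ is a sufficiently small constant;
\item $d=1$;
\item no storm has more than two sites in its support.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:transition} and~\ref{thm:screen} rest on reading the max-stable density as the partition function of a lattice gas, whose fugacity is governed by the level $u$. The idea that a phase transition in hidden variables can destroy quasilocality is familiar from \citet{efs93}. The gas in Theorem~\ref{thm:transition} is a relative of the hard hexagon model \citep{bax80}, and we treat it with the shifted Peierls argument of \citet{dob68}. Theorem~\ref{thm:screen} uses the disagreement paths of \citet{bs94} and \citet{ber99}, and its last case reflects the absence of phase transitions for monomers and dimers \citep{hl72}. We are not aware of earlier work on the Gibbs property of max-stable fields.

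\begin{example}\label{ex:models}
Theorem~\ref{thm:main} applies to stationary Brown--Resnick fields \citep{ksh09} and extremal-$t$ fields \citep{opi13} with non-degenerate parameters. It also applies to stationary lattice versions of the asymmetric logistic model \citep{taw90,rs12}. Among the latter is
\begin{align*}
V^C(x)=\frac13\sum_{l\in\ZZ^2}\Big(\sum_{i\in(l+T)\cap C}x_i^{-1/\alpha}\Big)^{\alpha},\qquad0<\alpha<1.
\end{align*}
This field has range $1$ and approaches independence as $\alpha\to1$. For every $\alpha\in(0,1)$, it screens at low constant levels and fails to screen at high ones. We do not know whether a single critical level separates the two regimes, nor whether Brown--Resnick fields have a similar transition.
\end{example}

Section~\ref{sec:prep} collects the auxiliary statements, and Section~\ref{sec:proofs} contains all proofs.

\section{Preparatory results on max-stable random fields}\label{sec:prep}

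In this section $X$ is a smooth stationary simple max-stable field. Then $\Lambda$ is shift-invariant and $\Lambda(y_i>1)=1$. Two components $X_i$ and $X_j$ are independent precisely if $\Lambda(y_i>0,y_j>0)=0$. In particular, pairwise independence means that all supports are singletons, and so it entails joint independence.

For finite $C$ and non-empty $B\subset C$, define
\begin{align*}
w^C_B(x)=-V^C_B(x)\prod_{i\in B}x_i,\qquad W^C(x)=\sum_{\pi\in\Pi(C)}\prod_{B\in\pi}w^C_B(x),
\end{align*}
where $\Pi(C)$ is the set of partitions of $C$. Differentiating $\exp(-V^C)$ shows that $X_C$ has density $e^{-V^C}W^C$ with respect to $\prod_{i\in C}\D x_i/x_i$. Likewise, for finite $A$ disjoint from $C$,
\begin{align}\label{eq:cond}
\PP(X_A\le z\mid X_C=x)=\exp\big(-\Lambda(y_A\not\le z,\,y_C\le x)\big)\,\frac{\sum_{\pi\in\Pi(C)}\prod_{B\in\pi}w^{A\cup C}_B(z,x)}{W^C(x)}.
\end{align}
The probability measure
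\begin{align*}
\mu^C_x(\pi)=W^C(x)^{-1}\prod_{B\in\pi}w^C_B(x),\qquad\pi\in\Pi(C),
\end{align*}
is the conditional law of the \emph{hitting scenario}, which groups the sites whose values stem from the same storm \citep{de13}.

\begin{lemma}\label{lem:weights}
The weights $w^C_B$ have the following properties.
\begin{enumerate}[a)]
\item For fixed $x_{C\setminus B}$, as measures on $(0,\infty)^B$,
\begin{align*}
w^C_B(x)\prod_{i\in B}\frac{\D x_i}{x_i}=\Lambda(y_B\in\D x_B,\ y_{C\setminus B}\le x_{C\setminus B}).
\end{align*}
Thus $w^C_B$ is non-negative, homogeneous of order $-1$ and non-decreasing in $x_{C\setminus B}$, and $w^C_B\le w^{C'}_B$ for $B\subset C'\subset C$.
\item $x_i\,w^C_{\{i\}}(x)=\Lambda(y_i>1,\ y_j/y_i\le x_j/x_i\text{ for all }j\in C)>0$.
\item Let $X$ have range $L$. Then $w^C_B=0$ if $\diam B>L$, and $w^C_B$ does not change when sites at distance more than $L$ from $B$ are deleted from $C$.
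\end{enumerate}
\end{lemma}

For a site $s$, let $Z^s$ be independent of $X$, with law $\Lambda(\,\cdot\cap\{y_s>1\})$. The storms with $y_s>u$ form a Poisson process of total mass $1/u$ that is independent of the other storms. Hence, with $\vee$ denoting the pointwise maximum,
\begin{align}\label{eq:big}
\big\|\PP(X\in\cdot\mid X_s>u)-\PP(X\vee uZ^s\in\cdot\,)\big\|_{\mathrm{TV}}\longrightarrow0,\qquad u\to\infty.
\end{align}
Quasilocality is not in general inherited by subfields. For max-stable fields, however, a very large observation is explained by a storm of its own and is then almost equivalent to no observation at all.

\begin{lemma}\label{lem:erase}
Let $C$ be finite, $a\notin C$, $s\in C$ and $C'=C\setminus\{s\}$. Assume that the denominator of
\begin{align*}
\theta=\frac{\Lambda(y_s>1,\ y_{C'}=0,\ y_a=0)}{\Lambda(y_s>1,\ y_{C'}=0)}
\end{align*}
is positive. Let $f$ and $g$ be measurable with values in $[0,1]$. Suppose that $f$ depends only on $(x_a,x_{C'})$ and tends to $0$ as $x_a\to\infty$ for fixed $x_{C'}$, and that $g$ depends only on $x_N$, where $N\subset C$. If $|\EE(f(X)\mid X_C)-g(X)|\le\varepsilon$ a.s., then
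\begin{align*}
|\EE(\theta f(X)\mid X_{C'})-g'(X)|\le\varepsilon\qquad\text{a.s.}
\end{align*}
for a $[0,1]$-valued function $g'$ of $x_{N\setminus\{s\}}$. If $s\notin N$, one may take $g'=g$.
\end{lemma}

\begin{lemma}\label{lem:extreme}
Suppose that $\Lambda(\supp y=S_0)>0$ for some finite set $S_0$. Then there is $c_0\in(0,1]$ with the following property. Let $s$ be an extreme point of the convex hull of a finite set $S$, and let all sites of $E$ have distance more than $\diam S_0$ from $s$. If $s\in C$, $a\notin C$ and $C\cup\{a\}\subset S\cup E$, then the factor $\theta$ in Lemma~\ref{lem:erase} is well defined and $\theta\ge c_0$.
\end{lemma}

If a proper subset $F$ of a finite set $S$ contains all lattice points of its own convex hull, then $S$ has an extreme point outside $F$. So $S$ can be reduced to $F$ by removing extreme points one at a time. We call this \emph{peeling} $S$ down to $F$.

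The following proposition treats the three cases of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:cases}
The field $X$ is not quasilocal in any of the following situations.
\begin{enumerate}[a)]
\item $\Lambda$-almost all storms have infinite support. In this case there is an indicator function $f$ of two coordinates with $\varepsilon_n(\{0\},f)\to1$.
\item Storms with finite support have positive $\Lambda$-measure, and $X$ is not finitely dependent.
\item $X$ is finitely dependent, and its components are not independent.
\end{enumerate}
\end{proposition}

Finally, Theorem~\ref{thm:transition} is due to the crystallization of the hitting scenario. We write $u$ also for the constant configuration with value $u$.

\begin{lemma}\label{lem:crystal}
Under the assumptions of Theorem~\ref{thm:transition} there are constants $K$ and $u_0$ such that, for all $u\ge u_0$, $n\ge1$ and $k\in\{0,1,2\}$,
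\begin{align*}
\mu^{D_k(n)}_u(\text{the block containing }0\text{ belongs to }\T_k)\ge1-K/u.
\end{align*}
\end{lemma}

\section{Proofs}\label{sec:proofs}

The letters $c$ and $K$ denote positive constants whose values may change from line to line.

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The mixed difference of $-V^C$ over a box $Q=\prod_{i\in B}(a_i,b_i]$ equals $\Lambda(y_B\in Q,\,y_{C\setminus B}\le x_{C\setminus B})$. This gives the identity in a). The remaining claims of a) and c) follow for almost every $x$, and by continuity for all $x$.

For b), homogeneity makes $\Lambda$ on $\{y_i>0\}$ the product of $y_i^{-2}\D y_i$ and a probability law for $y/y_i$. So the identity holds for almost every $x_i$. It holds for all $x_i$, since one side is continuous and the other is monotone. Positivity of the density gives $\PP(X_i>x_i,\,X_{C\setminus\{i\}}\le x_{C\setminus\{i\}})>0$. Hence the storms with $y_i>x_i$ and $y_{C\setminus\{i\}}\le x_{C\setminus\{i\}}$ have positive measure, and they satisfy the stated inequalities for the ratios.
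\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erase}]
For every bounded Borel set $Q\subset(0,\infty)^{C'}$, the assumption gives
\begin{align*}
\big|\EE\big((f-g)(X)\,\one_Q(X_{C'})\mid X_s>u\big)\big|\le\varepsilon\,\PP(X_{C'}\in Q\mid X_s>u).
\end{align*}
We let $u\to\infty$ and use \eqref{eq:big} to replace the conditioned field by $X\vee uZ$, where $Z=Z^s$. On $\{Z_{C'}\ne0\}$ the indicator eventually vanishes. On $\{Z_{C'}=0\}$ the coordinates in $C'$ equal $X_{C'}$, the coordinate $s$ eventually equals $uZ_s$, and $f(X\vee uZ)\to f(X)\one\{Z_a=0\}$.

Put $g_u(x)=\EE(g(x_{N\setminus\{s\}},uZ_s)\mid Z_{C'}=0)$ if $s\in N$, and $g_u=g$ otherwise. Along a subsequence that does not depend on $Q$, the variables $g_u(X)$ converge weakly in $L^2$ to a $[0,1]$-valued function $g'(X)$ of $X_{N\setminus\{s\}}$. Dividing the limiting inequality by $\PP(Z_{C'}=0)$, we obtain
\begin{align*}
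\big|\EE\big((\theta f-g')(X)\,\one_Q(X_{C'})\big)\big|\le\varepsilon\,\PP(X_{C'}\in Q).
\end{align*}
Since $Q$ is arbitrary, this is the assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extreme}]
Let $c_0=\min_{i\in S_0}\Lambda(\supp y=S_0,\,y_i>1)$, which is positive by homogeneity. Choose a linear functional whose only maximizer on $S$ is $s$, and let $i$ minimize it on $S_0$. Then $S_0+s-i$ meets $S$ only in $s$ and avoids $E$. By stationarity the numerator of $\theta$ is at least $c_0$. The denominator is at most $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cases}\,a)]
Fix $n\ge1$ and $\eta>0$. Put $C=\Delta_n\setminus\{0\}$ and choose an integer $M\ge|C|/\eta$. Take $x\in(1,2)^C$ such that $P_t=\PP(tX_0\in\cdot\mid X_C=x/t)$ is a proper probability distribution for every integer $t\ge1$. Almost every $x$ has this property. By \eqref{eq:cond},
\begin{align*}
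P_t((0,z])\le\exp\big(-t\,\Lambda(y_0>z,\,y_C\le x)\big).
\end{align*}
The right-hand side tends to $0$ as $t\to\infty$, because the density of $X_{\Delta_n}$ is positive. We can therefore choose successively integers $t_1<\dots<t_M$, with $t_1$ as large as we please, and levels $1=z_0<z_1<\dots<z_M$ such that
\begin{align}\label{eq:windows}
P_{t_i}((z_{i-1},z_i])\ge1-\eta,\qquad i=1,\dots,M.
\end{align}
Almost no storm is supported in $\Delta_n$. So there are a finite set $E\subset\Delta_n^c$ and $\delta>0$ with $t_M\Lambda(y_0>1,\,y_E\le\delta)\le\eta$. Let
\begin{align*}
P'_t=\PP(tX_0\in\cdot\mid X_C=x/t,\ X_E\le\delta/t).
\end{align*}
Take the quotient of \eqref{eq:cond} for $A=E\cup\{0\}$ and for $A=E$, and group the partitions by their number of blocks. This yields
\begin{align*}
P'_t((0,z])=\exp\big(-t\,\Lambda(y_0>z,\,y_C\le x,\,y_E\le\delta)\big)\,\frac{\sum_{k=1}^{|C|}t^ka_k(z)}{\sum_{k=1}^{|C|}t^ka_k}.
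\end{align*}
Here $a_k(z)$ and $a_k$ do not depend on $t$. By Lemma~\ref{lem:weights}, $a_k(z)$ is non-decreasing with values in $[0,a_k]$, and the denominator is positive. For $z\ge1$ and $t\le t_M$, the exponential factor lies in $[1-\eta,1]$. Consequently,
\begin{align*}
\sum_{i=1}^MP'_{t_i}((z_{i-1},z_i])\le M\eta+\sum_{k:\,a_k>0}\ \sum_{i=1}^M\frac{a_k(z_i)-a_k(z_{i-1})}{a_k}\le M\eta+|C|\le2M\eta.
\end{align*}
Thus $P'_{t_i}((z_{i-1},z_i])\le2\eta$ for some $i$. Write $\tau_n=t_i$ and $J_n=(z_{i-1}/t_i,z_i/t_i]$. By \eqref{eq:windows} and continuity in $x$, the conditional probability of $\{X_0\in J_n\}$ given $X_C$ drops by at least $1-4\eta$ when we condition in addition on $\{X_E\le\delta/\tau_n\}$. This holds for all values of $X_C$ in a non-empty open subset of $(1/\tau_n,2/\tau_n)^C$.

Carry this out for $n=1,2,\dots$ with $\eta=1/n$ and $\tau_{n+1}\ge2\tau_n$. Fix a neighbour $e$ of $0$. Then
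\begin{align*}
f(x)=\sum_{n\ge1}\one\{x_0\in J_n,\ 1<\tau_nx_e<2\}
\end{align*}
is an indicator function, and $\varepsilon_n(\{0\},f)\ge1-4/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cases}\,b)]
Assume that $X$ is quasilocal. Fix $S_0$ as in Lemma~\ref{lem:extreme}, and $h\ne0$ such that $X_0$ and $X_h$ are dependent. For $b\in\{0,h\}$, define a measure on $(0,\infty)$ by
\begin{align*}
p_b(J)=\Lambda(y_b>1,\ y_0>0,\ y_h/y_0\in J).
\end{align*}
The measure $p_0$ is non-zero, and it has no atoms by Lemma~\ref{lem:weights}\,b). Homogeneity gives $p_h(\D r)=r\,p_0(\D r)$. Choose disjoint compact intervals $J_1,J_2\subset(0,\infty)$ of positive $p_0$-measure. Since $p_h(J_i)/p_0(J_i)\in J_i$, the vectors $(p_0(J_1),p_0(J_2))$ and $(p_h(J_1),p_h(J_2))$ are linearly independent. So there is $\eta>0$ with
\begin{align}\label{eq:linind}
\max_{i=1,2}|m_0p_0(J_i)-m_hp_h(J_i)|\ge2\eta\,(m_0+m_h)\qquad\text{for all }m_0,m_h\ge0.
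\end{align}

\emph{Step 1: erasing the neighbourhood.}
Let $\{a,b\}=\{0,h\}$, $J\in\{J_1,J_2\}$ and $f(x)=\one\{x_h/x_0\in J\}$. We claim that, for all sufficiently distant sites $j$,
\begin{align}\label{eq:threesites}
|\EE(f(X)\mid X_b,X_j)-\EE(f(X)\mid X_b)|\le\eta\qquad\text{a.s.}
\end{align}
Let $F$ consist of the lattice points on the segment from $0$ to $h$, and put $A=F\setminus\{b\}$ and $f_0(x)=\one\{x_a\le1\}$. Fix $n_0$ with $F\subset\Delta_{n_0}$ and $\varepsilon_{n_0}(A,f_0)\le\EE f_0(X)/4$. Let $n\ge n_0$ and $|j|>n+\diam S_0$. We start from the conditioning set $C=(\Delta_n\setminus A)\cup\{j\}$ and peel $\Delta_n$, first down to $\Delta_{n_0}$ and then down to $F$. Lemma~\ref{lem:erase} applies at each removal, by Lemma~\ref{lem:extreme} with $E=\{j\}$. Let $\Theta_1$ and $\Theta_2$ be the products of the factors $\theta$ in the two stages. They do not depend on the test function, and $\Theta_2\ge c_0^{|\Delta_{n_0}|}$.

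To bound $\Theta_1$, apply the first stage to $f_0$ and $g_0(X)=\EE(f_0(X)\mid X_{\Delta_{n_0}\setminus A})$. This stage leaves $g_0$ unchanged. Taking expectations gives $|\Theta_1-1|\,\EE f_0(X)\le\varepsilon_{n_0}(A,f_0)$, so $\Theta_1\ge1/2$.

Now apply both stages to $f$ and $\EE(f(X)\mid X_{\Delta_n\setminus A})$. We obtain a function $g$ with
\begin{align*}
|\Theta_1\Theta_2\,\EE(f(X)\mid X_b,X_j)-g(X_b)|\le\varepsilon_n(A,f).
\end{align*}
After conditioning on $X_b$, the same inequality holds without $X_j$. Hence the left-hand side of \eqref{eq:threesites} is at most $4c_0^{-|\Delta_{n_0}|}\varepsilon_n(A,f)$, which is below $\eta$ for large $n$.

\emph{Step 2: passing to a single storm.}
Since $X$ is not finitely dependent, there is a site $j$ such that $X_0$ and $X_j$ are dependent and \eqref{eq:threesites} holds for both choices of $b$ and both choices of $J$. Let $Z=Z^j$ and $m_b=\PP(Z_b>0)$, so that $m_0>0$. By \eqref{eq:cond} and Lemma~\ref{lem:weights}\,b), $\EE(f(X)\mid X_b=u)\to p_b(J)$ as $u\to\infty$.

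Integrate the difference in \eqref{eq:threesites} over $\{X_j>u,\,X_b>\delta u\}$ and divide by $\PP(X_j>u)$. Let $u\to\infty$, using \eqref{eq:big}, and then $\delta\to0$. The result is
\begin{align*}
|\PP(Z_0>0,\ Z_h/Z_0\in J)-m_b\,p_b(J)|\le\eta\,m_b.
\end{align*}
The first term does not depend on $b$. Therefore $|m_0p_0(J)-m_hp_h(J)|\le\eta(m_0+m_h)$ for $J=J_1$ and $J=J_2$, which contradicts \eqref{eq:linind}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cases}\,c)]
Let $L$ be the range, and assume that $X$ is quasilocal. Choose $v\in\ZZ^d$ with coprime coordinates such that the variables $X_{iv}$, $i\in\ZZ$, are not independent. We write $i$ for the site $iv$ and $[i,j]$ for $\{i,\dots,j\}$.

\emph{Step 1: a geometric configuration.}
The storms that are positive at two or more sites of this line have positive measure. For each of them, the least concave majorant of the points $(i,\log y_i)$ with $y_i>0$ has an edge. By stationarity, there is $g\ge1$ such that
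\begin{align*}
\Lambda\big(y_0>0,\ y_g>0,\ y_i\le y_0(y_g/y_0)^{i/g}\text{ for all }i\in\ZZ\big)>0.
\end{align*}
Disintegrate with respect to $(y_0,y_g)$ and use Lemma~\ref{lem:weights}\,a). It follows that $w^{[-L,g+L]}_{\{0,g\}}((r^i)_i)>0$ for a set of ratios $r$ of positive Lebesgue measure. Fix such an $r\ne1$. Replacing $v$ by $-v$ if necessary, we may assume that $r>1$. Put $x_i=r^i$ and
\begin{align*}
W_m(t)=W^{[1,m]}(x/t)=\sum_{\pi\in\Pi([1,m])}t^{|\pi|}\prod_{B\in\pi}w^{[1,m]}_B(x),\qquad t>0.
\end{align*}

\emph{Step 2: a consequence of quasilocality.}
We show that, for every $t>0$,
\begin{align}\label{eq:ratio}
R(t)=\lim_{m\to\infty}\frac{W_{m+1}(rt)}{W_m(t)}\quad\text{exists in }(0,\infty).
\end{align}
Let $f$ be the indicator of the event that the coordinate $0$ lies in a compact interval $J\subset(0,\infty)$. For $m\ge n$, peel $\Delta_n\cup[1,m]$ down to $[0,m]$, and apply Lemma~\ref{lem:erase} with $a=0$ at each removal. Every factor $\theta$ is at least $c_0$, and $\theta=1$ unless the removed site lies in $\Delta_L$. So their product $\Theta$ is at least $c_0^{|\Delta_L|}$. Moreover, $\Theta\,\PP(X_0\in J\mid X_{[1,m]})$ is within $\varepsilon_n(\{0\},f)$ of a function of $X_{[1,n]}$. Hence
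\begin{align*}
|\PP(X_0\in J\mid X_{[1,m]})-\PP(X_0\in J\mid X_{[1,n]})|\le2c_0^{-|\Delta_L|}\varepsilon_n(\{0\},f)\qquad\text{a.s.}
\end{align*}
Since the densities are positive and continuous, this holds for all conditioning values. In particular, $\PP(X_0\in J\mid X_{[1,m]}=x/t)$ converges as $m\to\infty$.

The corresponding conditional density with respect to $\D\xi/\xi$ is
\begin{align*}
q_m(\xi)=\exp\big(-\Lambda(y_0>\xi,\ y_{[1,m]}\le x/t)\big)\,\frac{W^{[0,m]}(\xi,x/t)}{W_m(t)}.
\end{align*}
For $m\ge L$ the exponential factor does not depend on $m$. In $W^{[0,m]}$, only the weights of blocks that meet $[0,L]$ depend on $\xi$. These blocks lie in $[0,2L]$, and for $m\ge3L$ their weights do not depend on $m$. So all $q_m$ with $m\ge3L$ belong to one finite-dimensional space of continuous functions. Their integrals over compact intervals converge, and these integrals separate the points of that space. Hence $q_m$ converges pointwise. By stationarity, $W^{[0,m]}(1/t,x/t)=W_{m+1}(rt)$. The limit in \eqref{eq:ratio} thus exists and is finite.

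To see that it is positive, take a partition of $[1,m]$ of positive weight, split the blocks that meet $[1,L]$ into singletons, and add the block $\{0\}$. The number of preimages under this map is bounded uniformly in $m$. The other blocks keep their weights, and singletons have positive weight. So $W_{m+1}(rt)\ge c\,W_m(t)$, where $c$ depends on $t$ but not on $m$.

\emph{Step 3: the number of storms per site.}
For finite $B\subset\ZZ$, let $w_B=w^C_B(x)$, where $C\subset\ZZ$ is any finite set containing all integers within distance $L$ of $B$. Call $B$ \emph{admissible} if $w_B>0$. Since $w_{B+1}=w_B/r$, admissibility is shift-invariant. Singletons and $\{0,g\}$ are admissible. Admissible sets have diameter at most $L$, so they satisfy $w_B\ge c\,r^{-\min B}$.

Let $N(m)$ be the least number of admissible blocks that partition $[1,m]$. Concatenating partitions, or splitting the blocks that cross a cut into singletons, we find
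\begin{align*}
N(m+m')\le N(m)+N(m')\le N(m+m')+2L.
\end{align*}
By Fekete's lemma, $\rho=\lim N(m)/m$ exists and
\begin{align}\label{eq:rho}
\rho m\le N(m)\le\rho m+2L,\qquad\frac1{L+1}\le\rho\le\frac12.
\end{align}
The last inequality holds because $[1,2g]$ splits into $g$ translates of $\{0,g\}$.

In an optimal partition of $[1,m]$, at least $N(j)-L$ blocks meet $[1,j]$. So at most $\rho(m-j)+3L$ blocks have their minimum above $j$. Summing over $0\le j<m$ gives $\sum_B\min B\le\rho m^2/2+Km$. Since $w^{[1,m]}_B(x)\ge w_B$, we conclude that
\begin{align}\label{eq:lower}
W_m(1)\ge c^m\,r^{-\rho m^2/2}.
\end{align}
Conversely, if a partition contributes to $W_m$, then its blocks inside $[L+1,m-L]$ are admissible. The other blocks cover at most $4L$ sites. The partition therefore has at least $\rho m-4L$ blocks, and we may write
\begin{align}\label{eq:pgf}
W_m(t)=W_m(1)\,t^{\lfloor\rho m\rfloor-4L}\,\Phi_m(t),
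\end{align}
where $\Phi_m$ is the generating function of a probability law on $\{0,1,2,\dots\}$.

By \eqref{eq:ratio} and \eqref{eq:pgf},
\begin{align*}
W_{m+1}(1)\le K\,W_m(1/r)\le K\,r^{-\rho m}\,\Phi_m(1/r)\,W_m(1).
\end{align*}
Iterate this and compare with \eqref{eq:lower}. We obtain $\prod_{j<m}\Phi_j(1/r)\ge\gamma^m$ for some $\gamma\in(0,1)$ and all $m$. Call $j$ \emph{good} if $\Phi_j(1/r)\ge\gamma^4$. Since every factor is at most $1$, the indices that are not good have upper density at most $1/4$.

\emph{Step 4: the contradiction.}
Fix an integer $M\ge2$. There are infinitely many $m$ for which $m$, $m+1$ and $m+M$ are all good. Pass to a subsequence of these along which, for each $i\in\{0,1,M\}$, the integer $e_i=\lfloor\rho(m+i)\rfloor-\lfloor\rho m\rfloor$ is constant and the coefficients of $\Phi_{m+i}$ converge. Then $\Phi_{m+i}\to\Psi_i$ on $[0,1)$, where $\Psi_i$ is a power series with non-negative coefficients of sum at most $1$, and $\Psi_i(1/r)\ge\gamma^4$. Its order of vanishing $\ell_i$ at $0$ therefore satisfies
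\begin{align*}
0\le\ell_i\le\ell^*:=4\log(1/\gamma)/\log r.
\end{align*}
For $i\in\{1,M\}$ and $0<t<r^{-M}$, equation \eqref{eq:pgf} gives
\begin{align*}
\frac{W_{m+i}(r^it)}{W_m(t)}=\kappa_{m,i}\,t^{e_i}\,\frac{\Phi_{m+i}(r^it)}{\Phi_m(t)},
\end{align*}
where $\kappa_{m,i}$ does not depend on $t$. By \eqref{eq:ratio}, the left-hand side converges to $\prod_{j=0}^{i-1}R(r^jt)\in(0,\infty)$. So $\kappa_{m,i}$ has a finite positive limit, and the product is of exact order $t^{e_i+\ell_i-\ell_0}$ as $t\to0$.

The case $i=1$ shows that $R(t)$ is of exact order $t^k$ for an \emph{integer} $k$. The case $i=M$ then gives $Mk=e_M+\ell_M-\ell_0$. Together with \eqref{eq:rho}, this yields
\begin{align*}
\frac{M}{L+1}\le M\,|k-\rho|\le1+\ell^*.
\end{align*}
Since $\ell^*$ does not depend on $M$, this is false for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A field with independent components is quasilocal. Every other field falls under one of the three cases of Proposition~\ref{prop:cases}.
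\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
Omitting the terms with $S\not\subset\Delta_n$ changes the exponent by at most some $\delta_n\to0$, uniformly in $x$. It thus changes the normalized density by a factor in $[e^{-2\delta_n},e^{2\delta_n}]$. For large $n$, the variable $\EE(f(X)\mid X_{A^c})$ is therefore within $(e^{2\delta_n}-1)\sup|f|$ of a function of $X_{\Delta_n\setminus A}$, and $\varepsilon_n(A,f)$ is at most twice this bound. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crystal}]
Write $D=D_k(n)$ and $\mu=\mu^D_u$. Only subsets of tiles have positive weight, and every tile has the same weight $\beta/u$, where $\beta=-V^T_T(1,1,1)>0$. Dividing the weight of each block $B$ by $(\beta/u)^{|B|/3}$ does not change $\mu$. After this normalization, tiles have weight $1$. The other blocks, which we call \emph{defects}, have weight at most $\epsilon^{3-|B|}$, where $\epsilon=Ku^{-1/3}$. We extend every partition of $D$ to $\ZZ^2$ by the tiles of $\T_k$ outside $D$.

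\emph{Step 1: rigidity.}
Suppose that a tiling of $\ZZ^2$ contains $l+T$. The sites $l+(1,1)$, $l+(1,-1)$ and $l+(-1,1)$ can be covered without overlap only by the translates of $l+T$ by $(1,1)$, $(1,-2)$ and $(-2,1)$, respectively. These three vectors sum to zero and generate the lattice $\{l_1\equiv l_2\bmod3\}$. Hence $\T_0,\T_1,\T_2$ are the only tilings.

By compactness, there is an integer $R\ge3$ with the following property. If no defect comes within distance $R$ of a site $i$, then all blocks that meet $i+\Delta_1$ belong to one $\T_j$. In this case we call $i$ \emph{correct}, with \emph{colour} $j$. Call two sites adjacent if their distance is $1$. Adjacent correct sites have the same colour.

\emph{Step 2: contours.}
A \emph{contour} is a connected component $\Gamma$ of the set of incorrect sites, together with the blocks that meet it. Let $O$ be a connected component of $\ZZ^2\setminus\Gamma$, and let $\partial O$ be the set of its sites adjacent to $\Gamma$. These sites are correct. Since $O$ and its complement are both connected, $\partial O$ is connected; see \citet{tim13} or \citet[Appendix~B]{fv17}. So $\partial O$ has a single colour $j(O)$. We denote the infinite component by $O_\infty$.

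If $0\in O_\infty$ for every contour, then $0$ is joined to infinity by correct sites, since a path can be diverted along the sets $\partial O_\infty$. In that case $0$ has colour $k$. It remains to bound the probability that $0\notin O_\infty$ for some contour.

\emph{Step 3: removing a contour.}
Let $\Gamma$ be a contour of $\pi$. For each component $O$, the blocks of $\pi$ that meet $O$, together with the tiles of $\T_{j(O)}$ that do not, form a partition $\pi_O$ of $\ZZ^2$. It differs from $\T_{j(O)}$ only within $O\setminus\partial O$. For finite $O$, shift $\pi_O$ by the vector in $\{(0,0),(\pm1,0)\}$ that maps $\T_{j(O)}$ to $\T_{j(O_\infty)}$. The shifted partition differs from $\T_{j(O_\infty)}$ only within $O$. Inserting these modifications into $\pi_{O_\infty}$ gives a partition $\pi'$. Its defects are those of $\pi$ outside $\Gamma$, some of them shifted. The partition $\pi$ can be recovered from $\pi'$ and the contour.

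We check that $\pi'$ still contains the tiles of $\T_k$ outside $D$. From a site in a finite component, each of the four coordinate directions leads into $\Gamma$. So in each direction some defect has a site whose coordinate lies more than $R$ further out. Since all defects lie in $\Delta_{n+1}$, the finite components lie in $\Delta_{n-R}$. By Lemma~\ref{lem:weights}\,c) and stationarity, this also shows that the shifted defects keep their weights. If $\Gamma\subset\Delta_n$, all tiles outside $D$ lie in $O_\infty$ and are retained. Otherwise $\partial O_\infty$ contains a site outside $\Delta_{n+1}$. Then $j(O_\infty)=k$, and they are retained again.

Therefore a given contour occurs with probability at most $\epsilon^{\sigma}$, where $\sigma$ is the sum of $3-|B|$ over its defects. For any partition $\pi$ of $D$, the sum of $3-|B|$ over all blocks equals $3|\pi|-|D|$, which is a multiple of $3$. Comparing $\pi$ with $\pi'$ shows that $\sigma$ is a positive multiple of $3$.

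A contour with $N$ defects is a connected set of at most $KN$ sites. If $0\notin O_\infty$, it lies within distance $KN$ of the origin. Including the choice of the blocks, there are at most $K^N$ such contours. For large $u$, the probability in question is thus at most
\begin{align*}
\sum_{N\ge1}K^N\epsilon^{\max(N,3)}\le K'\epsilon^3=K''/u.&\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
Let $D=D_k(n)$ and $u\ge1$. We write $\asymp$ for two-sided bounds whose constants do not depend on $n$ or $u$. The weight of a tile is continuous and positive at $(1,1,1)$. By Lemma~\ref{lem:weights}\,a), every non-empty subset of a tile then has positive weight at constant configurations. Up to translation, only finitely many weight functions occur. Hence $w^C_B(u)\asymp1/u$ for all such $B$ and all finite $C\supset B$.

In any partition, the weights of only a bounded number of blocks depend on $x_T$. So $W^D(x_T,u)\le KW^D(u)$ for $x_T\in[u,2u]^T$. By continuity and homogeneity, also $W^D(x_T,u)\ge cW^D(u)$ for $x_T\in[u,(1+\eta)u]^T$, with a fixed $\eta\in(0,1)$. For the same reason,
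\begin{align*}
\mu^D_u(T\in\pi)\,W^D(u)=w^D_T(u)\sum_{\pi\in\Pi(D\setminus T)}\prod_{B\in\pi}w^D_B(u)\asymp u^{-1}\,W^{D\setminus T}(u).
\end{align*}
Finally, $0\le V^D(x_T,u)-V^{D\setminus T}(u)\le3/u$ for $x_T\ge u$. Integrating the conditional density gives
\begin{align*}
\PP\big(X_T\in[u,2u]^T\mid X_{D\setminus T}=u\big)\asymp\frac{W^D(u)}{W^{D\setminus T}(u)}\asymp\frac1{u\,\mu^D_u(T\in\pi)}.
\end{align*}
Now $T\in\T_0$ and $T\notin\T_1$. For large $u$, Lemma~\ref{lem:crystal} gives $\mu^D_u(T\in\pi)\ge1/2$ if $k=0$, and $\mu^D_u(T\in\pi)\le K/u$ if $k=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
Let $X$ have range $L\ge1$, put $A^+=A+\Delta_L$, and let $n$ be large. By \eqref{eq:cond} and Lemma~\ref{lem:weights}, the two probabilities in \eqref{eq:screen} are the expectations, under $\mu^{D'\setminus A}_{x'}$ and $\mu^{D''\setminus A}_{x''}$, of one and the same $[0,1]$-valued function of the blocks that meet $A^+$.

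Identify a partition with its family of blocks of size at least two. Either measure is then proportional to $\prod_B\zeta_B$ on families of disjoint blocks, where $\zeta_B$ is the weight of $B$ divided by the product of the weights of its singletons. For $B\subset\Delta_{n-L}$, the numbers $\zeta_B$ agree for the two measures. By continuity, stationarity and Lemma~\ref{lem:weights}\,b), they are bounded by a constant $\zeta$ that depends only on $X$, $\inf x$ and $\sup x$. For constant $x=u\le1$, homogeneity allows us to take $\zeta=Ku$.

Draw the two families independently. Consider the blocks that belong to exactly one of them and are linked to $A^+$ by a chain of overlapping blocks of this kind. On the event that all these blocks lie in $\Delta_{n-L}$, exchanging them between the families is a measure-preserving involution. It interchanges the two sets of blocks that meet $A^+$. So the difference in \eqref{eq:screen} is at most the probability that such a chain leaves $\Delta_{n-L}$. A chain that does so contains at least $cn$ distinct blocks inside $\Delta_{n-2L}$.

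(i) Any $m$ prescribed blocks in $\Delta_{n-L}$ are all present in the union of the two families with probability at most $(2\zeta)^m$. There are at most $|A^+|K^m$ chains of length $m$ that start in $A^+$, where $K$ depends only on $d$ and $L$. For small $u$, the resulting bound decays exponentially.

(ii) No chain can pass $L$ consecutive sites that are singletons in both partitions. Consider such an interval in $\Delta_{n-2L}\setminus A$, and condition on the blocks of size at least two that avoid it. The conditional probability that all its sites are singletons is at least $(1+\zeta)^{-K}$, where $K$ bounds the number of possible blocks that meet it. On either side of $A^+$ there are at least $cn$ such intervals with mutual distances larger than $L$. So the probability of a crossing is exponentially small.

(iii) Here the families are matchings, and the chains are paths whose edges alternate between the two. At most $2|A^+|$ such paths start in $A^+$. Reveal one of them edge by edge. Suppose that the current endpoint lies in $\Delta_{n-2L}$ and that the path has not closed up. Given the revealed edges, this endpoint is a singleton of the matching to be used next with probability at least $(1+|\Delta_L|\zeta)^{-1}$, and then the path ends. So the probability that it makes $cn$ steps is exponentially small.
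\end{proof}

\end{document}
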